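\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{Remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Wardrop equilibria for non-monotone congestion in the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Congested optimal transport, Wardrop equilibrium, Heisenberg group, non-monotone variational inequality, Baire category method}

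\begin{abstract}
Circelli and Citti obtained Wardrop equilibria in the Heisenberg group for strictly increasing congestion functions with power growth. In the same range of exponents, we prove that equilibria exist for every continuous congestion function with that growth, with no monotonicity assumption. The marginals are arbitrary, and the transport plan may be free or prescribed. The total cost is no longer convex and may have no minimizer, but its infimum is always approached by exact equilibria. For the remaining exponents the same results hold for equilibria in the sense of variational inequalities, whenever the total cost is finite for some traffic plan.
\end{abstract}

\maketitle

\section{Introduction}

According to Wardrop \cite{Wardrop}, traffic on a network is in equilibrium when every route in use is a cheapest one at the costs generated by the traffic itself. Beckmann, McGuire and Winsten \cite{BMW} obtained such configurations by minimizing a potential, and Smith \cite{Smith} described them by a variational inequality. On a finite network, continuity of the costs is enough for existence, because the set of flows is compact. The continuous model is due to Carlier, Jimenez and Santambrogio \cite{CJS}. There a traffic plan is a probability measure $Q$ on curves, it produces an intensity $i_Q\in L^p$, and the cost per unit length at $x$ is $g(i_Q(x))$. The relation with minimal flow problems was studied in \cite{BCS} and \cite{BP}. In these works the congestion function $g$ is non-decreasing. The reason is that intensities are only weakly compact, and the map $i\mapsto g(i)$ is not weakly continuous unless $g$ is affine. Fixed point methods, used recently in \cite{DPS} for games with finitely many resources and weakly continuous costs, meet the same obstacle.

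Circelli and Citti \cite{CC} carried the model over to the Heisenberg group $\Hn$, whose homogeneous dimension is $N=2n+2$. The minimal flow and dual formulations were then treated in \cite{CClop}. In \cite{CC} the domain $\Omega$ is bounded with $C^{1,1}$ boundary, $1<p<\frac{N}{N-1}$, some traffic plan is assumed to have intensity in $L^p$, and
\begin{equation}\label{growth}
g:\R_+\to\R_+\ \text{ is continuous},\qquad at^{p-1}\le g(t)\le b(1+t^{p-1}),
\end{equation}
for some $a,b>0$. Moreover $g$ is \emph{strictly increasing}. Setting $G(t):=\int_0^tg$, they prove that the convex functional $Q\mapsto\int_\Omega G(i_Q)\,dx$ has minimizers, and that these are exactly the horizontal Wardrop equilibria \cite[Theorems 5.6 and 5.7]{CC}.

\medskip

In this paper we remove the monotonicity of $g$. This allows, for instance, economies of scale, which make the unit cost fall over some ranges of the intensity. Our main result, Theorem \ref{main}, states that for the same domains and exponents, \emph{condition \eqref{growth} alone implies the existence of a horizontal Wardrop equilibrium}. The marginals are arbitrary probability measures on $\Om$. The transport plan may be constrained to any non-empty closed convex set, and in particular it may be prescribed. The variational principle takes the form
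\begin{equation}\label{principle}
\inf_{Q\text{ equilibrium}}\int_\Omega G(i_Q)\,dx=\inf_{Q}\int_\Omega G(i_Q)\,dx=\min_Q\int_\Omega G^{**}(i_Q)\,dx,
\end{equation}
where $G^{**}$ is the convex envelope of $G$. These equilibria cannot be found by minimization: for every $g$ that is not non-decreasing, there are data for which no minimizer exists and there are infinitely many equilibria with different total costs (Proposition \ref{sharp}). For $p\ge\frac N{N-1}$ the congested metric of \cite{CC} is not defined. In that range, and in arbitrary bounded domains, we prove existence and \eqref{principle} for equilibria in the sense of Smith's inequality, provided some plan has intensity in $L^p$. To our knowledge these results are new in the Euclidean setting too.

The proof has two parts. We first show that any traffic can be approximately rearranged into thin lanes, on which the intensity takes one of two assigned values, without changing who travels where. We then use this to solve the variational inequality by a Baire category argument. The category method goes back to Cellina \cite{Cellina} and Dacorogna and Marcellini \cite{DM}, and we use it through points of continuity, as Kirchheim \cite{Kirchheim} and De Lellis and Sz\'ekelyhidi \cite{DS} do. The idea that oscillations produce exact solutions of equations with a non-monotone flux is known from the work of H\"ollig \cite{Hollig} and Kim and Yan \cite{KY} on forward-backward diffusion; see \cite{LY} for stationary equations. Such constructions perturb a regular subsolution on open sets. This is not possible here, since the intensity is only measurable and the set where it must be corrected may have empty interior. Moreover, for a prescribed plan the problem is not a differential equation. We therefore accept an error at each oscillation step, and remove it by solving a \emph{monotone} problem whose congestion function depends measurably on the point.

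\medskip

Section 2 fixes the notation and recalls what we need from \cite{CC}. Section 3 contains the construction of lanes. In Section 4 we solve non-monotone variational inequalities. In Section 5 we deduce the existence of equilibria and \eqref{principle}, and we show that minimizers may fail to exist.

\section{Preliminaries}

\subsection{The Heisenberg group $\Hn$}
We refer to \cite{BLU} for background. We write points of $\Hn\simeq\R^{2n+1}$ as $x=(x',x_{2n+1})$, with $x'\in\R^{2n}$. The product is
\[
x\cdot y=\Big(x'+y',\ x_{2n+1}+y_{2n+1}+\tfrac12\sum_{j=1}^n(x_jy_{n+j}-x_{n+j}y_j)\Big),
\]
and the horizontal left-invariant fields are
\[
X_j=\partial_{x_j}-\tfrac{x_{n+j}}2\partial_{x_{2n+1}},\qquad X_{n+j}=\partial_{x_{n+j}}+\tfrac{x_j}2\partial_{x_{2n+1}},\qquad j=1,\dots,n.
\]
For $v\in\R^{2n}$ let $X_v:=\sum_jv_jX_j$. Then
\begin{equation}\label{step2}
X_v\langle\xi,x'\rangle=\langle\xi,v\rangle,\qquad [X_\xi,[X_\xi,X_v]]=0,\qquad\forall\,\xi,v\in\R^{2n}.
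\end{equation}
Horizontal vectors are identified with their coefficients in $\R^{2n}$. We set $\nabla_Hu=(X_1u,\dots,X_{2n}u)$ and $\dive_Hw=\sum_jX_jw_j$.

The Carnot--Carath\'eodory distance $d$ is left-invariant and geodesic. The Lebesgue measure $|\cdot|$ is invariant under left and right translations, and the balls of $d$ satisfy $|B(x,r)|=r^N|B(0,1)|$. If $u$ is locally $d$-Lipschitz in an open set, group convolution gives smooth functions $u_k$ such that $u_k\to u$ locally uniformly and $\nabla_Hu_k\to\nabla_Hu$ in $L^r_{loc}$ for all $r<\infty$.

Throughout, $\Omega\subset\Hn$ is a bounded domain, $1<p<\infty$ and $q=\frac p{p-1}$. No regularity of $\partial\Omega$ is assumed unless stated. Lebesgue spaces are taken on $\Omega$, $L^p_+$ is the cone of non-negative functions, and distances between functions are measured in $L^p$.

\subsection{Horizontal traffic plans}
Let $H$ be the set of Lipschitz horizontal curves $\sigma:[0,1]\to\Om$, with the uniform topology. It is the union of the compact sets $H_R:=\{\sigma\in H:|\dot\sigma|\le R\text{ a.e.}\}$. For $\psi\in C(\Om,\R_+)$ the weighted length
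\[
L_\psi(\sigma):=\int_0^1\psi(\sigma(t))|\dot\sigma(t)|\,dt
\]
is lower semicontinuous on $H$. We write $\ell_H:=L_1$ and $e_t(\sigma):=\sigma(t)$. A finite measure $Q$ on $H$ has an endpoint plan $\gamma_Q:=(e_0,e_1)_\#Q$ and a \emph{traffic intensity}
\[
i_Q(E):=\int_H\int_0^1\mathbf 1_E(\sigma(t))|\dot\sigma(t)|\,dt\,dQ(\sigma),\qquad E\subset\Om\text{ Borel}.
\]
Neither changes if the curves are reparametrized with constant speed.

We fix $\mu,\nu\in\mathcal P(\Om)$ and a non-empty, convex, weakly closed subset $\Pi$ of the set $\Pi(\mu,\nu)$ of transport plans between them. The main cases are $\Pi=\Pi(\mu,\nu)$ and $\Pi=\{\gamma\}$. We put
\[
\cQ(\Pi):=\{Q\in\mathcal P(H):\gamma_Q\in\Pi\},\qquad \cQ^p(\Pi):=\{Q\in\cQ(\Pi):i_Q\in L^p\}.
\]
Here $i_Q\in L^p$ means that $i_Q(\partial\Omega)=0$ and that $i_Q$ has a $p$-summable density in $\Omega$. The following compactness argument comes from \cite[Section 2.3]{CJS}.

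\begin{lemma}\label{compact}
Let $Q_k\in\cQ(\Pi)$ and $i_{Q_k}\le m_k$, where the finite measures $m_k$ converge weakly-$*$ to $m$ on $\Om$. Then $i_Q\le m$ for some $Q\in\cQ(\Pi)$.
\end{lemma}

\begin{proof}
We may assume that the curves have constant speed, so that $Q_k(H\setminus H_R)\le m_k(\Om)/R$. By Prokhorov's theorem a subsequence converges to some $Q\in\mathcal P(H)$, and $\gamma_Q\in\Pi$. For $\psi\in C(\Om,\R_+)$ we have $\int\psi\,di_Q=\int L_\psi\,dQ\le\liminf_k\int L_\psi\,dQ_k\le\int\psi\,dm$.
\end{proof}

\subsection{Weighted distances}
For $\psi\in C(\Om,\R_+)$ and $x,y\in\Om$ let
\[
c_\psi(x,y):=\inf\{L_\psi(\sigma):\sigma\in H,\ \sigma(0)=x,\ \sigma(1)=y\}\in[0,+\infty].
\]
This function is symmetric, satisfies the triangle inequality, and is finite on $\Omega\times\Omega$ by the Chow--Rashevskii theorem. It is Borel, since the corresponding infimum over each $H_R$ is lower semicontinuous. A measurable selection of almost minimizing curves \cite[Theorem 6.9.2]{Bogachev} gives
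\begin{equation}\label{selection}
\inf_{Q\in\cQ(\Pi)}\int\psi\,di_Q=\inf_{\gamma\in\Pi}\int c_\psi\,d\gamma,
\end{equation}
with $\inf\emptyset=+\infty$. The next statement collects results from \cite[Section 4 and Theorem 5.4]{CC}. It is used only in Subsection \ref{secwardrop}.

\begin{teo}[\cite{CC}]\label{CCfacts}
Let $\partial\Omega$ be of class $C^{1,1}$, let $q>N$ and let $\phi\in L^q_+$.
\begin{enumerate}
\item[(i)] If $(\phi_k)\subset C(\Om,\R_+)$ is bounded in $L^q$, then $(c_{\phi_k})$ is relatively compact in $C(\Om\times\Om)$.
\item[(ii)] Define $c_\phi$ as the pointwise supremum of all uniform limits of sequences $(c_{\phi_k})$ with $\phi_k\in C(\Om,\R_+)$ and $\phi_k\to\phi$ in $L^q$. Then $c_\phi$ is itself such a limit, hence continuous. For continuous $\phi$ it agrees with the previous definition.
\item[(iii)] If $Q\in\cQ^p(\Pi)$ and $\phi_k\in C(\Om,\R_+)$ converge to $\phi$ in $L^q$, then $L_{\phi_k}$ converges in $L^1(Q)$ to a function $L_\phi$ independent of the sequence. One has $\int L_\phi\,dQ=\int_\Omega\phi\, i_Q\,dx$, and $L_\phi(\sigma)\ge c_\phi(\sigma(0),\sigma(1))$ for $Q$-a.e. $\sigma$.
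\end{enumerate}
\end{teo}

\section{Rearrangement of horizontal traffic into lanes}

In this section we study the set of capacities that can carry an admissible traffic,
\[
\cI(\Pi):=\{j\in L^p: j\ge i_Q\text{ for some }Q\in\cQ^p(\Pi)\}.
\]
It is convex, it is closed by Lemma \ref{compact}, and $\cI(\Pi)+L^p_+\subset\cI(\Pi)$. We will show that its elements can be made to oscillate between any two assigned bounds.

\subsection{Reduction to finitely many flows}
We begin with a continuous version of the feasibility criterion of Iri \cite{Iri} and Onaga and Kakusho \cite{OK} for multicommodity flows.

\begin{lemma}\label{duality}
Let $\mathcal B\subset L^p$ be non-empty, bounded, closed, convex and disjoint from $\cI(\Pi)$. Then there is a strictly positive $\psi\in C(\Om)$ such that
\[
\sup_{j\in\mathcal B}\int_\Omega\psi j\,dx<\inf_{\gamma\in\Pi}\int c_\psi\,d\gamma .
\]
\end{lemma}

\begin{proof}
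Let $\mathcal J$ be the set of finite measures $m$ on $\Om$ such that $m\ge i_Q$ for some $Q\in\cQ(\Pi)$. If $\mathcal J$ is empty, then $\psi=1$ works by \eqref{selection}. Assume that it is not empty. It is convex, and it is weakly-$*$ closed by Lemma \ref{compact} and the Krein--\v Smulian theorem. As a set of measures, $\mathcal B$ is weakly-$*$ compact and disjoint from $\mathcal J$. Hence there is $\psi\in C(\Om)$ with
\[
\sup_{j\in\mathcal B}\int_\Omega\psi j\,dx<\inf_{m\in\mathcal J}\int\psi\,dm .
\]
Since $\mathcal J$ is stable under the addition of positive measures, $\psi\ge0$. Since $\mathcal B$ is bounded, the inequality persists after adding a small positive constant to $\psi$. The right-hand side then equals the quantity in \eqref{selection}.
\end{proof}

Let
\[
\cZ:=\{\zeta\in C_c^\infty(\Omega,\R^{2n}):\dive_H\zeta=0\}.
\]
As in \cite{BCS}, a traffic plan induces a vector field, whose divergence records the marginals but not the transport plan. To keep track of the plan we group the curves according to their origin, and use one field for each group.

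\begin{prop}\label{flows}
Let $Q\in\cQ^p(\Pi)$ and $\eps>0$. There exist $w_1,\dots,w_M\in L^p(\Omega,\R^{2n})$ such that $\sum_l|w_l|\le i_Q$ and
\[
\dist\Big(\sum_{l=1}^M|w_l+\zeta_l|,\ \cI(\Pi)\Big)\le\eps,\qquad\forall\,\zeta_1,\dots,\zeta_M\in\cZ.
\]
\end{prop}

\begin{proof}
\emph{Step 1: removing an initial arc.} We may assume that the curves have constant speed. For small $\eta,\delta>0$ consider the probability $\mathbb P:=Q\otimes\eta^{-1}ds$ on $H\times(0,\eta)$ and the sets
\[
K:=\{x:d(x,\Hn\setminus\Omega)\ge\delta\},\qquad A:=\{(\sigma,s):\ell_H(\sigma)\ge\delta,\ \sigma(s)\in K\}.
\]
For every Borel set $E\subset\Om$,
\begin{equation}\label{occupation}
\int\ell_H(\sigma)\mathbf 1_E(\sigma(s))\,d\mathbb P\le\eta^{-1}i_Q(E).
\end{equation}
Let $P$ be the image of $\mathbb P|_A$ under the map that sends $(\sigma,s)$ to the curve $t\mapsto\sigma(s+(1-s)t)$. By \eqref{occupation}, $(e_0)_\#P$ has a density $f\le i_Q/(\eta\delta)$. Thus $f\in L^p$, and $f$ vanishes outside $K$.

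The function $r:=i_Q-i_P$ is the intensity of the discarded parts, namely $\sigma|_{[0,s]}$ for $(\sigma,s)\in A$ and the whole of $\sigma$ for $(\sigma,s)\notin A$. So $0\le r\le i_Q$ and, by \eqref{occupation},
\[
\|r\|_1\le\eta\|i_Q\|_1+\delta+\eta^{-1}i_Q(\Om\setminus K).
\]
Since $i_Q(\partial\Omega)=0$, this is arbitrarily small if we choose first $\eta$ and then $\delta$. By dominated convergence we can fix them so that $\|r\|_p\le\eps/2$. For every strictly positive $\psi\in C(\Om)$ the triangle inequality gives
\begin{equation}\label{cut}
\int c_\psi\,d\gamma_Q\le\int_\Omega\psi r\,dx+\int c_\psi\,d\gamma_P\le\frac\eps2\|\psi\|_q+\int c_\psi\,d\gamma_P.
\end{equation}

\emph{Step 2: the flows.} Fix $0<\rho<\delta/2$ with $2^{N+2}\rho\|f\|_p\le\eps/2$. Partition $K$ into Borel sets $D_l\subset B_l:=B(x_l,\rho)$, where $x_l\in K$ and $l=1,\dots,M$. Let $P_l$ be the restriction of $P$ to $\{\sigma(0)\in D_l\}$, and define the vector measure $w_l$ by
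\[
\int\langle V,dw_l\rangle=\int_H\int_0^1\langle V(\sigma(t)),\dot\sigma(t)\rangle\,dt\,dP_l,\qquad V\in C(\Om,\R^{2n}).
\]
Then $|w_l|\le i_{P_l}$. Hence $w_l\in L^p(\Omega,\R^{2n})$ and $\sum_l|w_l|\le i_Q$. These fields do not depend on $\psi$.

\emph{Step 3: the cost of one group.} Fix $\psi$ as above and $z\in B_l$, and put $u:=c_\psi(z,\cdot)$. By the triangle inequality, $u$ is locally $d$-Lipschitz in $\Omega$ with $|\nabla_Hu|\le\psi$ a.e. For the same reason, if $\sigma\in H$ starts in $\Omega$, then $u\circ\sigma$ is Lipschitz and $|(u\circ\sigma)'|\le\psi(\sigma)|\dot\sigma|$.

For $\chi\in C_c^\infty(\Omega)$ we have
\[
\int_H\int_0^1\chi(\sigma)\,(u\circ\sigma)'\,dt\,dP_l=\int_\Omega\chi\langle\nabla_Hu,w_l\rangle\,dx .
\]
Indeed, this holds for the smooth approximations $u_k$ of $u$, and the right-hand sides converge. After an integration by parts in $t$, the inner integrals for $u_k$ and $u$ differ by at most $C_\chi(1+\ell_H(\sigma))\sup_{\operatorname{supp}\chi}|u_k-u|$, so the left-hand sides converge too. Letting $\chi\uparrow\mathbf 1_\Omega$ and using $i_{P_l}(\partial\Omega)=0$, we obtain
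\[
\int_H\big(u(\sigma(1))-u(\sigma(0))\big)\,dP_l=\int_\Omega\langle\nabla_Hu,w_l\rangle\,dx=\int_\Omega\langle\nabla_Hu,w_l+\zeta_l\rangle\,dx
\]
for every $\zeta_l\in\cZ$. Since $c_\psi(x,y)\le 2u(x)+(u(y)-u(x))$, it follows that
\begin{equation}\label{onegroup}
\int c_\psi\,d\gamma_{P_l}\le2\int_{D_l}c_\psi(x,z)f(x)\,dx+\int_\Omega\psi|w_l+\zeta_l|\,dx .
\end{equation}

\emph{Step 4: conclusion.} Put $j:=\sum_l|w_l+\zeta_l|$. For $x\in D_l$ we have $B_l\subset x\cdot B(0,2\rho)$. Averaging \eqref{onegroup} over $z\in B_l$ and summing over $l$ therefore gives
\[
\int c_\psi\,d\gamma_P\le\frac{2^{N+1}}{|B(0,2\rho)|}\int_{B(0,2\rho)}\int_Kc_\psi(x,x\cdot y)f(x)\,dx\,dy+\int_\Omega\psi j\,dx .
\]
Fix $y\in B(0,2\rho)$ and a geodesic $\sigma_y$ from $0$ to $y$. For $x\in K$ the curve $x\cdot\sigma_y$ lies in $\Omega$, so
\[
c_\psi(x,x\cdot y)\le2\rho\int_0^1\psi(x\cdot\sigma_y(t))\,dt.
\]
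By H\"older's inequality and the right invariance of the measure, the integral over $K$ is at most $2\rho\|f\|_p\|\psi\|_q$. Together with \eqref{cut} and the choice of $\rho$, this yields
\[
\int c_\psi\,d\gamma_Q\le\int_\Omega\psi j\,dx+\eps\|\psi\|_q
\]
for every strictly positive $\psi\in C(\Om)$. By Lemma \ref{duality}, the closed ball of $L^p$ with centre $j$ and radius $\eps$ meets $\cI(\Pi)$.
\end{proof}

\subsection{The lane property}
Let $(\varphi_m)_{m\ge1}$ be dense in the unit ball of $L^q$, and set $\|f\|_*:=\sum_m2^{-m}|\int_\Omega f\varphi_m\,dx|$. Then $\|f\|_*\le\|f\|_p$, and $\|\cdot\|_*$ induces the weak topology on bounded subsets of $L^p$.

\begin{deff}
A set $\mathcal A\subset L^p_+$ has the \emph{lane property} if the following holds. For all $i\in\mathcal A$, all $\alpha,\beta\in L^p$ with $0\le\alpha\le i\le\beta$, and all $\eps>0$, there is a measurable function $s$ such that
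\[
s(x)\in\{\alpha(x),\beta(x)\}\ \text{ a.e.},\qquad\|s-i\|_*<\eps,\qquad\dist(s,\mathcal A)<\eps .
\]
\end{deff}

The lanes are built in the next lemma. Since the horizontal fields do not commute, the usual first order stream function does not give an element of $\cZ$. We use a second order potential instead, in the spirit of Rumin's complex \cite{Rumin}.

\begin{lemma}\label{stripes}
Let $v\in L^p(\Omega,\R^{2n})$, let $\theta:\Omega\to[0,1]$ be measurable and let $\eps>0$. There is a measurable set $E\subset\Omega$ such that
\[
\big\||v|(\mathbf 1_E-\theta)\big\|_*<\eps,\qquad\dist\big(v(\mathbf 1_E-\theta),\cZ\big)<\eps.
\]
\end{lemma}

\begin{proof}
Replacing $(v,\theta)$ with another such pair $(\bar v,\bar\theta)$ changes each quantity by at most $\|v-\bar v\|_p+\|v(\theta-\bar\theta)\|_p$, whatever $E$ is. Averaging over the small dyadic cubes contained in $\Omega$, we may thus assume that $v$ and $\theta$ are constant on each of finitely many disjoint open cubes, and that $v=0$ elsewhere. It is enough to treat one cube $C$.

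Since $2n\ge2$, there is a unit vector $\xi\in\R^{2n}$ orthogonal to $v$. Let $\Theta$ be the $1$-periodic function equal to $\mathbf 1_{[0,\theta)}-\theta$ on $[0,1)$, and let
\[
E_k:=\{x\in C:k\langle\xi,x'\rangle\in[0,\theta)+\mathbb Z\}.
\]
On $C$ we have $\mathbf 1_{E_k}-\theta=\Theta(k\langle\xi,x'\rangle)$. This tends weakly to $0$, because $\Theta$ has mean zero.

Take a smooth $1$-periodic function $F$ and $\chi\in C_c^\infty(C)$ with $0\le\chi\le1$, and set
\[
\eta_k:=k^{-2}\chi\,F(k\langle\xi,x'\rangle),\qquad
\zeta_k:=(X_\xi^2\eta_k)\,v+(X_\xi X_v\eta_k-2X_vX_\xi\eta_k)\,\xi .
\]
By \eqref{step2},
\[
\dive_H\zeta_k=(X_vX_\xi^2+X_\xi^2X_v-2X_\xi X_vX_\xi)\eta_k=[X_\xi,[X_\xi,X_v]]\eta_k=0,
\]
so $\zeta_k\in\cZ$. Since $X_\xi\langle\xi,x'\rangle=1$ and $X_v\langle\xi,x'\rangle=0$, we have $\zeta_k=\chi F''(k\langle\xi,x'\rangle)v+O(1/k)$ uniformly. Hence
\[
\limsup_k\|\zeta_k-v(\mathbf 1_{E_k}-\theta)\|_{L^p(C)}\le|v|\Big(|C|^{1/p}\|F''-\Theta\|_{L^p(0,1)}+\|1-\chi\|_{L^p(C)}\Big).
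\]
As $\Theta$ has mean zero, we can choose $F$ and $\chi$ to make the right-hand side arbitrarily small. We then take $E\cap C=E_k$ with $k$ large.
\end{proof}

\begin{teo}\label{lanes}
The set $\cI(\Pi)$ has the lane property.
\end{teo}

\begin{proof}
\emph{Step 1: $L^p_+$ and the sets $\mathcal R(w):=\{|w+\zeta|:\zeta\in\cZ\}$, for $w\in L^p(\Omega,\R^{2n})$, have the lane property.} Let $i\in\mathcal R(w)$ and $0\le\alpha\le i\le\beta$. Adding an element of $\cZ$ to $w$, we may assume that $w=i\omega$ with $\omega$ measurable and $|\omega|=1$. Write $i=\alpha+\theta(\beta-\alpha)$ with $0\le\theta\le1$. Apply Lemma \ref{stripes} to $v:=(\beta-\alpha)\omega$, and put $s:=\alpha+(\beta-\alpha)\mathbf 1_E$. Then
\[
s-i=|v|(\mathbf 1_E-\theta),\qquad s=|w+v(\mathbf 1_E-\theta)|,
\]
so $s$ has the required properties. Every $i\in L^p_+$ belongs to some $\mathcal R(w)\subset L^p_+$, which settles the case of $L^p_+$.

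\emph{Step 2: if $\mathcal A_1$ and $\mathcal A_2$ have the lane property, so does $\mathcal A_1+\mathcal A_2$.} Let $0\le\alpha\le i_1+i_2\le\beta$, with $i_1\in\mathcal A_1$ and $i_2\in\mathcal A_2$. Apply the property to $i_1$, with the bounds $(\alpha-i_2)_+$ and $\beta-i_2$, to get $s_1$. On the set $\Omega':=\{s_1+i_2\notin\{\alpha,\beta\}\}$ we have $s_1=0$ and $\alpha\le i_2\le\beta$. Now apply the property to $i_2$, with the bounds $\alpha,\beta$ on $\Omega'$ and both bounds equal to $i_2$ elsewhere, to get $s_2$. Then $s:=s_1+s_2$ belongs to $\{\alpha,\beta\}$ a.e., and both $\|s-i_1-i_2\|_*$ and $\dist(s,\mathcal A_1+\mathcal A_2)$ are less than $2\eps$.

\emph{Step 3.} Let $i\in\cI(\Pi)$ and $\eps>0$. Choose $Q\in\cQ^p(\Pi)$ with $i_Q\le i$, and take $w_1,\dots,w_M$ from Proposition \ref{flows}. The set
\[
\mathcal A:=L^p_++\mathcal R(w_1)+\dots+\mathcal R(w_M)
\]
contains $i$ and has the lane property. Each of its elements is within distance $\eps$ of $\cI(\Pi)$. So for any bounds $\alpha,\beta$ there is $s\in\{\alpha,\beta\}$ with $\|s-i\|_*<\eps$ and $\dist(s,\cI(\Pi))<2\eps$.
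\end{proof}

\section{Variational inequalities without monotonicity}

In this section $g$ satisfies \eqref{growth}, and $\cI\subset L^p_+$ is any non-empty closed convex set with the lane property. We look for $i\in\cI$ such that $\int_\Omega g(i)(j-i)\,dx\ge0$ for all $j\in\cI$.

\subsection{Monotone envelopes}
The functions
\[
g_-(t):=\min_{r\ge t}g(r),\qquad g_+(t):=\max_{0\le r\le t}g(r)
\]
are non-decreasing, satisfy \eqref{growth}, and $g_-\le g\le g_+$. We introduce the closed sets
\begin{gather*}
Z_g:=\{t\ge0:g(t)=g_-(t)\text{ or }g(t)=g_+(t)\},\\
\Gamma:=\{(t,g(t)):t\in Z_g\}\cup\big(\{0\}\times[0,g(0)]\big).
\end{gather*}
Note that $0\in Z_g$, and that $Z_g$ misses every open interval on which $g$ is strictly decreasing. We also put
\[
U:=\{t\ge0:g_-(t)<g_+(t)\},\qquad\Psi(t):=\int_0^t\mathbf 1_U(r)\,dr .
\]
Fix an increasing homeomorphism $\vartheta:\R\to(0,1)$, and for $\tau\in\R$ define
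\[
h_\tau(t):=(1-\vartheta(t+\tau))\,g_-(t)+\vartheta(t+\tau)\,g_+(t).
\]
These functions satisfy \eqref{growth}, and the union of their graphs is
\[
\Lambda:=\{(t,\lambda):g_-(t)<\lambda<g_+(t)\ \text{ or }\ g_-(t)=\lambda=g_+(t)\}.
\]

\begin{lemma}\label{envelopes}
\begin{enumerate}
\item[(i)] Each $h_\tau$ is non-decreasing. If $t<t'$ and $h_\tau(t)=h_\tau(t')$, then $g_-$, $g$ and $g_+$ are all equal to this value on $[t,t']$.
\item[(ii)] Let $g_-(t)<\lambda<g_+(t)$, and set
\[
t_-(\lambda):=\inf\{r\ge0:g_+(r)>\lambda\},\qquad t_+(\lambda):=\sup\{r\ge0:g_-(r)<\lambda\}.
\]
Then $t_-\le t<t_+\le(\lambda/a)^{1/(p-1)}$, and $g_-<\lambda<g_+$ on $(t_-,t_+)$. Both $(t_-,\lambda)$ and $(t_+,\lambda)$ belong to $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t<t'$, $\theta=\vartheta(t+\tau)$ and $\theta'=\vartheta(t'+\tau)$. Then $h_\tau(t')-h_\tau(t)$ equals
\[
(1-\theta')\big(g_-(t')-g_-(t)\big)+\theta'\big(g_+(t')-g_+(t)\big)+(\theta'-\theta)\big(g_+(t)-g_-(t)\big).
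\]
The three coefficients are positive and the three differences are non-negative. Both claims follow.

(ii) The inequalities follow from the monotonicity, continuity and growth of $g_\pm$. If $t_-=0$, then $g(0)=g_+(0)\ge\lambda>0$, so $(0,\lambda)\in\Gamma$. If $t_->0$, then $g_+(t_-)=\lambda$, while $g_+>\lambda$ to the right of $t_-$. So $g>\lambda$ at points arbitrarily close to $t_-$, and therefore $g(t_-)=g_+(t_-)=\lambda$. Likewise $g_-(t_+)=\lambda$ and $g<\lambda$ at points arbitrarily close to $t_+$, whence $g(t_+)=g_-(t_+)=\lambda$.
\end{proof}

\subsection{Subsolutions}
Let $\cS$ be the set of pairs $(i,\lambda)\in\cI\times L^q$ such that $(i(x),\lambda(x))\in\Lambda$ a.e. and
\begin{equation}\label{VI}
\int_\Omega\lambda\,(j-i)\,dx\ge0,\qquad\forall j\in\cI.
\end{equation}

\begin{lemma}\label{monotone}
The set $\cS$ is bounded in $L^p\times L^q$. For every measurable $\tau:\Omega\to\R$ there is $(i,\lambda)\in\cS$ with $\lambda(x)=h_{\tau(x)}(i(x))$ a.e.
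\end{lemma}

\begin{proof}
Fix $j_0\in\cI$. If $(i,\lambda)\in\cS$, then $\|\lambda\|_q\le C(1+\|i\|_p^{p-1})$ and $a\|i\|_p^p\le\int\lambda i\le\|\lambda\|_q\|j_0\|_p$. This gives the bound. The functional $i\mapsto\int_\Omega\int_0^{i(x)}h_{\tau(x)}(t)\,dt\,dx$ is convex, continuous and coercive on $L^p_+$. It therefore has a minimizer on $\cI$, and \eqref{VI} is the optimality condition.
\end{proof}

We measure how far a subsolution is from being a solution by
\[
\mathcal D(i,\lambda):=\int_\Omega d_\Gamma(i(x),\lambda(x))\,dx,
\]
where $d_\Gamma$ is the minimum of $1$ and the Euclidean distance from $\Gamma$ in $\R^2$. The next proposition is the central step. It controls $\Psi(i)$ rather than $i$, because the monotone problems need not determine $i$ when $g$ has flat parts.

\begin{prop}\label{perturb}
Let $(i,\lambda)\in\cS$ and $\eps>0$. There is a sequence $(i_k,\lambda_k)\in\cS$ such that
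\[
\Psi(i_k)\rightharpoonup\Psi(i)\text{ in }L^p,\qquad\lambda_k\rightharpoonup\lambda\text{ in }L^q,\qquad\limsup_k\mathcal D(i_k,\lambda_k)\le\eps.
\]
\end{prop}

\begin{proof}
\emph{Step 1: oscillation.} Let $\kappa\in(0,1)$. On the set $\{i\in U\}$ define
\[
\alpha:=(1-\kappa)\,t_-(\lambda)+\kappa i,\qquad\beta:=(1-\kappa)\,t_+(\lambda)+\kappa i.
\]
Elsewhere $(i,\lambda)\in\Gamma$, and we put $\alpha=\beta=i$. By Lemma \ref{envelopes}(ii), $0\le\alpha\le i\le\beta$ and $\beta\in L^p$, and we can fix $\kappa$ so small that
\begin{equation}\label{smalldefect}
\mathcal D(\alpha,\lambda)+\mathcal D(\beta,\lambda)\le\eps.
\end{equation}
Where $i\in U$, we have $g_-<\lambda<g_+$ on the whole of $[\alpha,\beta]$. In particular $[\alpha,\beta]\subset U$ there.

The lane property gives functions $s_k\in\{\alpha,\beta\}$ and $j_k\in\cI$ with $s_k\rightharpoonup i$ and $\|j_k-s_k\|_p\to0$. Since $\Psi$ has slope one on $U$,
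\begin{equation}\label{psiaffine}
\Psi(s_k)-\Psi(i)=s_k-i\rightharpoonup0.
\end{equation}

\emph{Step 2: correction.} On $\{i\in U\}$ put
\[
\tau_k:=\vartheta^{-1}\Big(\frac{\lambda-g_-(s_k)}{g_+(s_k)-g_-(s_k)}\Big)-s_k,
\]
and put $\tau_k:=0$ elsewhere. Then $h_{\tau_k}(s_k)=\lambda$ a.e. For fixed $x$, the pair $(s_k(x),\tau_k(x))$ takes at most two values as $k$ varies. Let $(i_k,\lambda_k)\in\cS$, with $\lambda_k=h_{\tau_k}(i_k)$, be given by Lemma \ref{monotone}. The function
\[
f_k:=(\lambda_k-\lambda)(i_k-s_k)=\big(h_{\tau_k}(i_k)-h_{\tau_k}(s_k)\big)(i_k-s_k)
\]
is non-negative, and
\[
\int_\Omega f_k=\int_\Omega\lambda_k(i_k-j_k)+\int_\Omega\lambda(i-i_k)+\int_\Omega\lambda_k(j_k-s_k)+\int_\Omega\lambda(s_k-i).
\]
The first two terms are non-positive by \eqref{VI}. The last two tend to zero by Step 1 and the boundedness of $\cS$. Passing to a subsequence, $f_k\to0$ a.e.

\emph{Step 3: pointwise analysis.} We claim that, at a.e. $x$,
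\begin{equation}\label{pointwise}
\lambda_k\to\lambda,\qquad\Psi(i_k)-\Psi(s_k)\to0,\qquad d_\Gamma(i_k,\lambda_k)-d_\Gamma(s_k,\lambda)\to0.
\end{equation}
Fix $x$ with $f_k(x)\to0$. Any subsequence has a further subsequence along which $(s_k(x),\tau_k(x))$ is a constant pair $(s,\tau)$. Since $h_\tau$ tends to infinity, $i_k(x)$ is bounded along it, and we may assume that $i_k(x)\to t$. Then $(h_\tau(t)-h_\tau(s))(t-s)=0$, so $h_\tau(t)=h_\tau(s)=\lambda(x)$. By Lemma \ref{envelopes}(i), either $t=s$, or $g_-=g=g_+=\lambda(x)$ on the closed interval between $t$ and $s$. In both cases $\Psi(t)=\Psi(s)$ and $d_\Gamma(t,\lambda(x))=d_\Gamma(s,\lambda(x))$. This proves \eqref{pointwise}.

A bounded sequence in $L^p$ or $L^q$ that converges a.e. also converges weakly. So the two weak limits follow from \eqref{psiaffine} and \eqref{pointwise}. The bound on $\mathcal D$ follows from \eqref{smalldefect}, \eqref{pointwise} and dominated convergence.
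\end{proof}

\subsection{Existence of solutions}

\begin{teo}\label{abstract}
Let $g$ satisfy \eqref{growth}, and let $\cI\subset L^p_+$ be non-empty, closed and convex, with the lane property. Then there is $i\in\cI$ such that $i(x)\in Z_g$ a.e. and
\[
\int_\Omega g(i)(j-i)\,dx\ge0,\qquad\forall j\in\cI.
\]
\end{teo}

\begin{proof}
Let $\mathcal X$ be the weak closure of $\{(\Psi(i),\lambda):(i,\lambda)\in\cS\}$ in $L^p\times L^q$. By Lemma \ref{monotone} it is non-empty, compact and metrizable in the weak topology. The function $(y,\lambda)\mapsto\|y\|_p+\|\lambda\|_q$ is lower semicontinuous on $\mathcal X$, so by Baire's theorem it has a point of continuity $(y,\lambda)$. Along any sequence in $\mathcal X$ that converges weakly to this point, each of the two norms converges. By uniform convexity, such a sequence converges strongly.

By Proposition \ref{perturb} and a diagonal argument, there are $(i_k,\lambda_k)\in\cS$ with $\mathcal D(i_k,\lambda_k)\to0$ and $(\Psi(i_k),\lambda_k)\to(y,\lambda)$ weakly, hence strongly. Passing to a subsequence, $i_k\rightharpoonup i\in\cI$ and
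\[
\Psi(i_k)\to y,\qquad\lambda_k\to\lambda,\qquad d_\Gamma(i_k,\lambda_k)\to0\qquad\text{a.e.}
\]
Since $\lambda_k\to\lambda$ strongly, $(i,\lambda)$ satisfies \eqref{VI}.

We show that $(i(x),\lambda(x))\in\Gamma$ for a.e. $x$. The sequence $i_k(x)$ is bounded, because $a\,i_k^{p-1}\le\lambda_k$. Let $t$ and $t'$ be its lower and upper limits. By Mazur's lemma, $t\le i(x)\le t'$ for a.e. $x$. If $t=t'$, the claim holds because $\Gamma$ is closed. If $t<t'$, then $\Psi(t)=y(x)=\Psi(t')$. As $U$ is open in $[0,\infty)$, this forces $g_-=g=g_+$ on $[t,t']$. From $g_-(i_k)\le\lambda_k\le g_+(i_k)$ we get $g(t)=g(t')=\lambda(x)$. Since $g_\pm$ are monotone, $[t,t']\times\{\lambda(x)\}\subset\Gamma$, and the claim follows.

Thus $i\in Z_g$ a.e., with $\lambda=g(i)$ where $i>0$ and $\lambda\le g(0)$ where $i=0$. Hence $(g(i)-\lambda)(j-i)\ge0$ a.e. for every $j\ge0$. Adding the integral of this inequality to \eqref{VI} ends the proof.
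\end{proof}

\section{Equilibria for non-monotone congestion in $\Hn$}

Let $g$ satisfy \eqref{growth} and let $G(t)=\int_0^tg$. We write
\[
G^*(\lambda):=\max_{t\ge0}\big(\lambda t-G(t)\big),\qquad G^{**}(t):=\sup_{\lambda\in\R}\big(\lambda t-G^*(\lambda)\big).
\]
Both functions are continuous. The convex envelope $G^{**}$ satisfies $\frac apt^p\le G^{**}(t)\le G(t)$ for $t\ge0$, so it vanishes at $0$ and is increasing. The congested optimal transport problem is
\begin{equation}\label{problem}
\inf_{Q\in\cQ^p(\Pi)}\mathcal G(Q),\qquad\mathcal G(Q):=\int_\Omega G(i_Q)\,dx.
\end{equation}

\subsection{Variational equilibria}
The following is Smith's formulation \cite{Smith} of Wardrop's principle. It says that no admissible plan is cheaper than $Q$ at the costs that $Q$ generates.

\begin{deff}
A plan $Q\in\cQ^p(\Pi)$ is a \emph{variational equilibrium} if
\[
\int_\Omega g(i_Q)\,i_Q\,dx\le\int_\Omega g(i_Q)\,i_{Q'}\,dx,\qquad\forall Q'\in\cQ^p(\Pi).
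\]
\end{deff}

To obtain equilibria of almost minimal cost, we modify $g$ on intervals which the solutions of Theorem \ref{abstract} will avoid.

\begin{lemma}\label{maxwell}
For every $\eps>0$ there is a function $\tilde g$ satisfying \eqref{growth} such that $\tilde g(0)\le g(0)$, $\tilde g=g$ on $Z_{\tilde g}\setminus\{0\}$, and
\begin{equation}\label{gap}
G(t)+G^*(\tilde g(t))-t\,\tilde g(t)\le\eps,\qquad\forall t\in Z_{\tilde g}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the continuous function $\Delta(t):=G(t)+G^*(g(t))-tg(t)$. If $t>0$ and $G(t)=G^{**}(t)$, a supporting line of $G^{**}$ at $t$ touches $G$ from below. Its slope is then $g(t)$, and $\Delta(t)=0$.

On each component $(t_0,t_3)$ of the open set $\{G>G^{**}\}$ the envelope is affine, with some slope $\lambda$, and $t_3<\infty$ by superlinearity. The function $G(t)-\lambda t$ attains its minimum over $[0,\infty)$ at $t_0$ and at $t_3$, and is strictly larger in between. Hence $g>\lambda$ at points of the component arbitrarily close to $t_0$, and $g<\lambda$ at points of it arbitrarily close to $t_3$. Moreover $\Delta(t_3)=0$, and one of two cases occurs:
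\begin{enumerate}
\item[(a)] $g(t_0)=\lambda$, and then $\Delta(t_0)=0$;
\item[(b)] $t_0=0$ and $g(0)>\lambda$, and then $G^*(\lambda)=0$.
\end{enumerate}

Call a component \emph{bad} if $\Delta>\eps$ somewhere in it. By local uniform continuity of $\Delta$, each bounded set meets only finitely many bad components. Outside their closures we have $\Delta\le\eps$; at $t=0$ this follows by continuity.

In each bad component choose $t_2$ with $g(t_2)<\lambda$ and $\Delta\le\eps$ on $[t_2,t_3]$. In case (a), choose $t_1\in(t_0,t_2)$ with $\lambda_1:=g(t_1)>\lambda$ and $\Delta\le\eps$ on $[t_0,t_1]$. In case (b), put $t_1:=0$ and choose $\lambda_1\in(\lambda,g(0))$ with $G^*(\lambda_1)\le\eps$. Let $\tilde g$ be affine on each $[t_1,t_2]$, with values $\lambda_1$ at $t_1$ and $g(t_2)$ at $t_2$, and let $\tilde g=g$ elsewhere.

Then $\tilde g$ is continuous. It satisfies \eqref{growth}, because $g(t_2)\le\tilde g\le g(t_1)$ on $[t_1,t_2]$. It is strictly decreasing on each $(t_1,t_2)$, so these intervals do not meet $Z_{\tilde g}$. At every other point $\tilde g=g$ and $\Delta\le\eps$, except at $t=0$ in case (b). There \eqref{gap} reads $G^*(\lambda_1)\le\eps$.
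\end{proof}

\begin{teo}\label{variational}
Let $\Omega$ be a bounded domain, let $1<p<\infty$, let $g$ satisfy \eqref{growth}, and assume that $\cQ^p(\Pi)\ne\emptyset$. Denote by $\mathcal E$ the set of variational equilibria.
\begin{enumerate}
\item[(i)] There is $Q\in\mathcal E$, and it can be chosen with $i_Q\in Z_g$ a.e.
\item[(ii)] One has
\[
\inf_{Q\in\mathcal E}\mathcal G(Q)=\inf_{Q\in\cQ^p(\Pi)}\mathcal G(Q)=\min_{Q\in\cQ^p(\Pi)}\int_\Omega G^{**}(i_Q)\,dx.
\]
\item[(iii)] Every solution of \eqref{problem} belongs to $\mathcal E$. If $g$ is non-decreasing, the converse holds.
\end{enumerate}
\end{teo}

\begin{proof}
(i) By Theorem \ref{lanes} we can apply Theorem \ref{abstract} to $\cI(\Pi)$. Let $i$ be the solution, and take $Q\in\cQ^p(\Pi)$ with $i_Q\le i$. The choice $j=i_Q$ gives $\int g(i)(i-i_Q)\le0$. Since $g(i)>0$ where $i>0$, we get $i=i_Q$. Hence $Q\in\mathcal E$.

(ii) Let $\tilde g$ be given by Lemma \ref{maxwell}. Let $Q$ be the equilibrium for $\tilde g$ given by (i), and put $\lambda:=\tilde g(i_Q)$. Then $\lambda=g(i_Q)$ where $i_Q>0$, and $\lambda\le g(0)$ where $i_Q=0$. So for every $Q'\in\cQ^p(\Pi)$,
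\[
\int_\Omega g(i_Q)(i_{Q'}-i_Q)\,dx\ge\int_\Omega\lambda(i_{Q'}-i_Q)\,dx\ge0,
\]
that is, $Q\in\mathcal E$. Moreover, by \eqref{gap},
\[
\mathcal G(Q')\ge\int_\Omega G^{**}(i_{Q'})\ge\int_\Omega\big(\lambda i_{Q'}-G^*(\lambda)\big)\ge\int_\Omega\big(\lambda i_Q-G^*(\lambda)\big)\ge\mathcal G(Q)-\eps|\Omega|.
\]
As $\eps$ is arbitrary, the three infima agree. The convex, continuous, coercive functional $j\mapsto\int G^{**}(j)$ has a minimum on $\cI(\Pi)$. Since $G^{**}$ is increasing, the minimum is attained at a traffic intensity.

(iii) The equilibrium inequality says that the derivative of $t\mapsto\mathcal G((1-t)Q+tQ')$ at $0^+$ is non-negative. This is necessary for minimality, and sufficient when $G$ is convex.
\end{proof}

\begin{Remark}
Theorem \ref{variational} also holds in bounded domains of $\R^m$, $m\ge2$. The proofs are unchanged once one takes $X_j=\partial_{x_j}$, $x'=x$ and $x\cdot y=x+y$, and replaces both $2n$ and $N$ by $m$.
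\end{Remark}

\subsection{Horizontal Wardrop equilibria}\label{secwardrop}
In this subsection $\partial\Omega$ is of class $C^{1,1}$ and $1<p<\frac N{N-1}$, so that $q>N$. For $Q\in\cQ^p(\Pi)$ the function $\phi_Q:=g(i_Q)$ belongs to $L^q_+$, and Theorem \ref{CCfacts} defines $L_{\phi_Q}$ and $c_{\phi_Q}$. For $\Pi=\Pi(\mu,\nu)$ the next definition is \cite[Definition 5.5]{CC}.

\begin{deff}
A plan $Q\in\cQ^p(\Pi)$ is a \emph{horizontal Wardrop equilibrium} if
\[
L_{\phi_Q}(\sigma)=c_{\phi_Q}(\sigma(0),\sigma(1))\quad\text{for $Q$-a.e. }\sigma,
\]
and $\gamma_Q$ minimizes $\gamma\mapsto\int c_{\phi_Q}\,d\gamma$ over $\Pi$.
\end{deff}

The link with variational equilibria is the following identity. Versions of it appear in \cite{CJS} and \cite{CC}, under the assumption that some plan has intensity in $L^p$. The proof below also shows that this assumption always holds.

\begin{prop}\label{value}
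The set $\cQ^p(\Pi)$ is not empty, and for every $\phi\in L^q_+$
\[
\inf_{Q\in\cQ^p(\Pi)}\int_\Omega\phi\, i_Q\,dx=\min_{\gamma\in\Pi}\int c_\phi\,d\gamma.
\]
\end{prop}

\begin{proof}
Call $m\in[0,+\infty]$ the left-hand side. The minimum on the right exists and is finite, since $c_\phi$ is continuous and $\Pi$ is compact. It is at most $m$ by Theorem \ref{CCfacts}(iii).

Conversely, let $0<m'<m$ and $\eps>0$. The set
\[
\mathcal B:=\Big\{j\in L^p_+:\int_\Omega\phi j\,dx+\eps\|j\|_p\le m'\Big\}
\]
satisfies the assumptions of Lemma \ref{duality}. Normalize the resulting $\psi$ so that $\sup_{j\in\mathcal B}\int\psi j=m'$. Then $\int c_\psi\,d\gamma>m'$ for all $\gamma\in\Pi$. By homogeneity $\int(\psi-\phi)j\le\eps\|j\|_p$ for all $j\in L^p_+$, so $\|(\psi-\phi)_+\|_q\le\eps$.

Choose $\phi'\in C(\Om,\R_+)$ with $\|\phi'-\phi\|_q\le\eps$, and put $\phi_\eps:=\max\{\psi,\phi'\}$. Then $\|\phi_\eps-\phi\|_q\le2\eps$ and $c_{\phi_\eps}\ge c_\psi$. By Theorem \ref{CCfacts}(i) and (ii), along a sequence $\eps\to0$ the functions $c_{\phi_\eps}$ converge uniformly to some $c\le c_\phi$. Hence $\int c_\phi\,d\gamma\ge m'$ for all $\gamma\in\Pi$. This proves the identity. In particular $m<\infty$, so $\cQ^p(\Pi)\neq\emptyset$.
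\end{proof}

We can now prove the main result.

\begin{teo}\label{main}
Let $\Omega\subset\Hn$ be a bounded domain with $C^{1,1}$ boundary and let $1<p<\frac N{N-1}$. Let $g$ be any function satisfying \eqref{growth}. Let $\mu,\nu\in\mathcal P(\Om)$, and let $\Pi\subset\Pi(\mu,\nu)$ be non-empty, convex and weakly closed.
\begin{enumerate}
\item[(i)] There exists a horizontal Wardrop equilibrium $Q\in\cQ^p(\Pi)$. It can be chosen with $i_Q\in Z_g$ a.e., so that the intensity avoids every open interval on which $g$ is strictly decreasing.
\item[(ii)] The infimum of $\mathcal G$ over horizontal Wardrop equilibria equals the value of \eqref{problem}, and both equal $\min_{Q\in\cQ^p(\Pi)}\int_\Omega G^{**}(i_Q)\,dx$.
\item[(iii)] Every solution of \eqref{problem} is a horizontal Wardrop equilibrium. If $g$ is non-decreasing, the converse holds.
\end{enumerate}
\end{teo}

\begin{proof}
Let $Q\in\cQ^p(\Pi)$ and $\phi:=\phi_Q$. By Theorem \ref{CCfacts}(iii) and Proposition \ref{value},
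\[
\int_\Omega\phi\, i_Q\,dx=\int_HL_\phi\,dQ\ge\int c_\phi\,d\gamma_Q\ge\min_{\gamma\in\Pi}\int c_\phi\,d\gamma=\inf_{Q'\in\cQ^p(\Pi)}\int_\Omega\phi\, i_{Q'}\,dx.
\]
The plan $Q$ is a horizontal Wardrop equilibrium exactly when both inequalities are equalities, that is, exactly when it is a variational equilibrium. Since $\cQ^p(\Pi)\ne\emptyset$ by Proposition \ref{value}, all claims follow from Theorem \ref{variational}.
\end{proof}

\subsection{Non-existence of minimizers}
We finally show that equilibria coincide with minimizers for all data only if $g$ is non-decreasing. Below, equilibria are variational ones; for $p<\frac N{N-1}$ these are the horizontal Wardrop equilibria.

\begin{prop}\label{sharp}
Let $1<p<\infty$, and let $g$ satisfy \eqref{growth} and fail to be non-decreasing. Then there are a smooth bounded domain $\Omega$ and $\mu,\nu\in\mathcal P(\Om)$ such that, for $\Pi=\Pi(\mu,\nu)$, problem \eqref{problem} has no solution, while there are infinitely many equilibria with pairwise different values of $\mathcal G$.
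\end{prop}

\begin{proof}
Since $G$ is not convex, $G(s)>G^{**}(s)$ for some $s>0$. Let $\lambda$ be the slope of a supporting line of $G^{**}$ at $s$. Then $\lambda>0$, and
\begin{equation}\label{support}
G(t)\ge G^{**}(s)+\lambda(t-s),\qquad\forall t\ge0.
\end{equation}

For $t\in\R$ and $y\in\R^{2n}$ let $\Phi(t,y):=(0,y)\cdot(t,0,\dots,0)$. This is a volume preserving diffeomorphism onto $\Hn$, and the curves $\Phi(\cdot,y)$ are the integral curves of $X_1$. They are Euclidean straight lines. Let $\Omega$ be the image of the Euclidean unit ball under the dilation $x\mapsto(rx',r^2x_{2n+1})$, and let $Y$ be the set of those $y$ whose line meets $\Omega$. The $2n$-dimensional measure of $Y$ is a positive multiple of $r^{N-1}$, so we can choose $r$ to make it equal to $1/s$.

For $y\in Y$ the line meets the ellipsoid $\Om$ in a segment $\sigma_y$, which we orient along $X_1$. Let $Q_0$ be the image of the probability $s\,dy$ on $Y$ under $y\mapsto\sigma_y$. Put $\mu:=(e_0)_\#Q_0$ and $\nu:=(e_1)_\#Q_0$. Then $i_{Q_0}\equiv s$, so by Theorem \ref{variational}(ii) the value of \eqref{problem} is at most $G^{**}(s)|\Omega|$.

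For any $Q\in\cQ^p(\Pi)$,
\begin{equation}\label{calibration}
\int_\Omega i_Q\,dx=\int_H\ell_H\,dQ\ge\int x_1\,d(\nu-\mu)=s|\Omega|.
\end{equation}
If equality holds, $Q$-a.e. curve moves monotonically along an integral line of $X_1$. In view of the marginals, it is then a reparametrization of some $\sigma_y$, and $y$ has law $s\,dy$. Hence $i_Q\equiv s$.

Suppose that $Q$ solves \eqref{problem}. Then $\mathcal G(Q)\le G^{**}(s)|\Omega|$, and \eqref{support} forces equality in \eqref{calibration}. It follows that $\mathcal G(Q)=G(s)|\Omega|>G^{**}(s)|\Omega|$, a contradiction. So the infimum is not attained. By Theorem \ref{variational}(ii) it is approached by equilibria, and therefore $\mathcal G$ takes infinitely many values on them.
\end{proof}

\end{document}
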